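# A Short Proof of the Optimality Theorem for the Two Level Hierarchical Time Minimizing Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sonia and Puri solve the balanced two level hierarchical time minimizing transportation problem by generating two sequences of pairs of shipment times. Their main theorem says that the best of these pairs, the initial one included, is globally optimal. This note gives a short, self-contained proof. Every schedule is feasible in a subproblem whose recorded pair is no worse in its larger time and no worse in its smaller time, and this one comparison replaces the original case analysis. The comparison holds for any choice of optimal solutions of the time minimizing subproblems. The auxiliary cost minimizing problems only break ties, and they may be omitted together with the stopping tests that rely on them.

**Key Words:** Time minimizing transportation problem, hierarchical optimization, bottleneck objective, global optimization.

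**AMS subject classification:** 90C27, 90C26, 90C08.

## 1 Introduction

Time minimizing transportation problems ask for a schedule whose slowest used link is as fast as possible (Hammer (1969), Garfinkel and Rao (1971)). They are among the concave minimization problems that can be solved in polynomial time. In the two level version the links are divided into two classes, which operate one after the other, and the sum of the two shipment times is minimized.

Sonia and Puri (2004) solve this version by alternating time minimizing and cost minimizing problems. Their main result, Theorem 2.7, states that the best generated pair of times is optimal. They prepare for it with six theorems on the minimality of the pairs and on starting and ending the two sequences. They then distinguish cases according to the position of a supposedly better schedule among the pairs.

Other algorithms for the problem are due to Sharma et al. (2015) and, using feasible flows, to Xie et al. (2017). These two papers are cited from the accounts in Kaur et al. (2026) and Paladugu and Khurana (2026); their proofs were not available for comparison.

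Two general techniques are close to the present subject. The first is enumeration of thresholds, which minimizes a sum of a fixed number of bottleneck times (Punnen et al. (1995); Paladugu and Khurana (2026), Lemma 1 and Proposition 1). It gives a very short proof of polynomial solvability. However, it inspects all pairs of thresholds, so it does not show that the pairs of Sonia and Puri suffice.

The second is the $\varepsilon$-constraint method (Haimes et al. (1971)), which minimizes one objective under a bound on another. Tightening the bound repeatedly yields all nondominated pairs; for the generation of such pairs with bottleneck objectives see Gorski et al. (2012). The idea of following the bound until it passes a given solution is standard for that method and is borrowed here. Its usual conclusion does not apply, because the procedure of Sonia and Puri can skip nondominated pairs.

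The simplification in this note is to compare schedules by their larger and smaller times, regardless of the levels to which these belong. A single argument then covers both sequences and the skipped pairs, and it does not require any recorded pair to be nondominated. No result of Sonia and Puri is assumed.

Section 2 contains the model and the proof. Section 3 states the shorter algorithm that results, Section 4 gives an example, and Section 5 closes with some remarks.

## 2 Theoretical Development

Let $I$ be a set of $m$ sources with supplies $a_i\ge0$, and $J$ a set of $n$ destinations with demands $b_j\ge0$, where $\sum_i a_i=\sum_j b_j=A>0$. The set of *schedules* is

$$S=\Big\{X=(x_{ij})\ge 0:\ \sum_{j}x_{ij}=a_i\ (i\in I),\quad \sum_{i}x_{ij}=b_j\ (j\in J)\Big\}.$$

Link $(i,j)$ has time $t_{ij}\ge0$, and $X$ *uses* it if $x_{ij}>0$. The links are partitioned into non-empty sets $L_1$ and $L_2$, the Level-I and Level-II links. Let $T_h(X)$ be the largest time of a link of $L_h$ used by $X$, or $0$ if there is none. Put

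$$T(X)=\max\{T_1(X),T_2(X)\},\qquad F(X)=T_1(X)+T_2(X).$$

In the hierarchical problem a leader chooses a shipment $Y$ on $L_1$. A follower then chooses a fastest shipment $Z$ on $L_2$ with $Y+Z\in S$, and the leader wants the least total time. Choices of $Y$ that have no completion are excluded. Minimizing over $Z$ and then over $Y$ is the same as minimizing over $X=Y+Z$, so the problem is

$$\min_{X\in S}F(X). \tag{HTP}$$

Pairs of times are generated as follows. Take an optimal solution $X^0$ of

$$\min_{X\in S}T(X) \tag{TP}$$

and record the pair $(r^0,s^0)=(T(X^0),T_2(X^0))$. For each $h\in\{1,2\}$, *sweep $h$* has (TP) as its problem number $0$ and $(r_h^0,s_h^0)=(r^0,s^0)$ as its pair number $0$. For $k=1,2,\dots$, its problem number $k$ is

$$\min\{T(X):\ X\in S,\ T_h(X)<s_h^{k-1}\}. \tag{$P_h^k$}$$

If this problem is infeasible, the sweep ends. Otherwise take any optimal solution $X_h^k$ and record

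$$(r_h^k,s_h^k)=\big(T(X_h^k),\,T_h(X_h^k)\big).$$

Each sweep ends, since $s_h^k$ strictly decreases and $T_h$ takes finitely many values. The following theorem contains the whole optimality argument.

**Theorem 2.1.** *The optimal value of* (HTP) *is the least sum $r+s$ of a pair recorded in the two sweeps. The schedule that produced such a pair is optimal for* (HTP).

*Proof.* Let $X\in S$, and choose $h$ so that $T_h(X)$ is the smaller of its two times (either one if they are equal). Then $F(X)=T(X)+T_h(X)$.

The schedule $X$ is feasible in problem number $0$ of sweep $h$, but not in the problem that ends the sweep. Let $k$ be the number of the last problem of this sweep in which $X$ is feasible. Feasibility in problem $k$ and infeasibility in problem $k+1$ give, respectively,

$$r_h^k\le T(X),\qquad s_h^k\le T_h(X). \tag{2.1}$$

Hence $r_h^k+s_h^k\le F(X)$.

Conversely, if a schedule $V$ produced the pair $(r,s)$, then one of its times is $s$ and the other is at most $r$. So $F(V)\le r+s$. □

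It remains to check that the procedure of Sonia and Puri is one way of carrying out the sweeps. In the present notation, a stage of their procedure lowers the time of a level $h$. Write $g=3-h$ for the other level. The stage finds an optimal solution $W$ of a time minimizing problem, and then a vertex $V$ of $S$ minimizing $\sum c_{ij}x_{ij}$, where

$$c_{ij}=\begin{cases}0,&(i,j)\in L_g,\ t_{ij}\le T_g(W),\\ \lambda(t_{ij}),&(i,j)\in L_h,\ t_{ij}\le T_h(W),\\ M,&\text{otherwise.}\end{cases}$$

It records $T_g(W)$ as the time of level $g$ and $T_h(V)$ as the time of level $h$.

The weights are lexicographic (Sherali (1982)), that is, $M\gg\lambda(t)\gg\lambda(t')>0$ for $t>t'$. Only the following consequence is needed:

$$V\text{ minimizes, over }S,\text{ the largest cost of a used link.} \tag{2.2}$$

For an explicit choice, let $\delta$ be the least positive coordinate of any vertex of $S$, and require $\delta c>Ac'$ for any two cost values $c>c'$. A vertex that uses a link of cost $c$ then costs at least $\delta c$, which is more than any schedule using only cheaper links. This proves (2.2).

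The initial stage solves (TP), names the levels so that $T_1(W)\ge T_2(W)$, and has $h=2$. Further stages with $h=2$ follow, and then stages with $h=1$. Each of these minimizes $T$ with the links of $L_h$ of time at least $s$ forbidden. Here $s$ is the last recorded time of level $h$, except that the first stage with $h=1$ takes the Level-II time of the initial pair. For $s>0$ this restriction is exactly $T_h(X)<s$. For $s=0$ we regard the sequence as finished, which makes no difference to the result (Remark 2.2).

A sequence also ends when its next problem is infeasible, when the optimal cost is zero, or when $T_g(W)$ is the largest link time in $L_g$. If the initial $W$ uses only one level, the whole procedure ends with $V=W$.

**Theorem 2.2** (Sonia and Puri (2004), Theorem 2.7). *Let $(\alpha_j,\beta_j)$, $j\ge0$, be the Level-I and Level-II times recorded by this procedure with $h=2$, the initial pair included. Let $(\tilde\alpha_j,\tilde\beta_j)$, $j\ge0$, be those recorded with $h=1$. Then the optimal value of* (HTP) *is*

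$$\min\Big\{\min_{j}(\alpha_j+\beta_j),\ \min_{j}(\tilde\alpha_j+\tilde\beta_j)\Big\},$$

*where an empty minimum is $+\infty$. The vertex $V$ of a best pair is a global minimizer. Moreover,*

$$\cdots<\beta_1<\beta_0\le\alpha_0<\alpha_1<\cdots,\qquad \cdots<\tilde\alpha_1<\tilde\alpha_0<\beta_0\le\alpha_0\le\tilde\beta_0<\tilde\beta_1<\cdots.$$

*Proof.* Consider any stage. Since $W$ uses no link of cost $M$, neither does $V$, by (2.2). Thus neither time of $V$ exceeds the corresponding time of $W$, and $V$ is optimal in the same time minimizing problem as $W$.

Also $T_g(W)=T(W)$. At the initial stage this holds by the naming of the levels. At later stages it holds because

$$T_h(W)<\beta_0\le\alpha_0=\min_S T\le T(W). \tag{2.3}$$

The recorded times are therefore $T(V)$ and $T_h(V)$, as in sweep $h$.

Next, every $X\in S$ satisfies

$$T_h(X)<T_h(V)\ \Longrightarrow\ T_g(X)>T_g(W). \tag{2.4}$$

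Otherwise $X$ would use only links cheaper than the slowest link of $L_h$ used by $V$, contrary to (2.2). The two chains of inequalities follow from (2.3), (2.4) and the strict decrease of the bounds.

Finally, the procedure stops only where the next problem of the sweep is infeasible. If $T_g(W)$ is the largest link time in $L_g$, this follows from (2.4). In the cases of zero cost and of an initial schedule on one level, the next bound is $0$. So the procedure performs both sweeps completely, and Theorem 2.1 applies. □

**Remark 2.1.** Sonia and Puri introduce the initial pair with $\alpha_0\ge\beta_0$, but their Theorem 2.7 displays the first sequence with $\alpha_j>\beta_j$. If $\alpha_0>\beta_0$, their formula is exactly the one above. If $\alpha_0=\beta_0$, the initial pair must still be counted. For example, take $m=n=2$, unit supplies and demands, $t_{11}=t_{22}=1$, $t_{12}=t_{21}=3$ and $L_2=\{(2,2)\}$. The recorded pairs are $(1,1)$ and $(3,0)$, and only the first is optimal.

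**Remark 2.2.** When the bound $s$ is $0$, the published steps may forbid all of $L_h$ and record a further pair. Its sum is $T_g(W)+T_h(V)\ge F(V)$, so including it does not change the minimum.

## 3 Algorithm

Theorem 2.1 justifies the following algorithm, which has no cost minimizing problems and no large weights.

**Step 1** Solve (TP) and record $(r^0,s^0)$ with its schedule.

**Step 2** For $h=1,2$, solve $(P_h^1),(P_h^2),\dots$ until one is infeasible, recording each pair with its schedule.

**Step 3** Return the schedule of a pair with the least sum.

The function $T_h$ takes at most $|L_h|+1$ values. Sweep $h$ therefore examines at most $|L_h|+2$ problems after (TP), and at most $mn+5$ problems are examined in all.

A problem with bound $0$ is infeasible. Every other one is a time minimizing transportation problem with some links deleted. It can be solved by the usual bisection over the link times, testing each threshold by one maximum flow (see Punnen and Zhang (2007), Section 3). The algorithm thus needs $O(mn\log(mn))$ maximum flows on networks with $m+n+2$ nodes. Maximum flows can be computed in strongly polynomial time (Edmonds and Karp (1972)), so the polynomial solvability of (HTP) follows as well.

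## 4 Numerical Illustration

Take three sources and three destinations with unit supplies and demands. The table gives the link times, and stars mark the Level-I links.

| | $D_1$ | $D_2$ | $D_3$ |
|---|---|---|---|
| $S_1$ | $3$ | $1$ | $8^*$ |
| $S_2$ | $6$ | $5^*$ | $2^*$ |
| $S_3$ | $6^*$ | $7$ | $4^*$ |

The links used by any schedule contain an assignment, so it suffices to list the six assignments. Each is written as the sequence of destinations of $S_1,S_2,S_3$.

| Assignment | 123 | 132 | 213 | 231 | 312 | 321 |
|---|---|---|---|---|---|---|
| $(T_1,T_2)$ | (5,3) | (2,7) | (4,6) | (6,1) | (8,7) | (8,0) |

Problem (TP) gives 123. Sweep 2 gives 231 and then 321, and sweep 1 gives 132. The optimal value is $\min\{8,7,8,9\}=7$.

The pair $(4,6)$ is nondominated, yet it is never generated. No recorded pair is as good as it level by level. Comparison (2.1) handles it with $h=1$ and $k=0$, since $5\le6$ and $3\le4$.

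## 5 Concluding Remarks

(a) Optimality rests on the two inequalities (2.1). The cost minimizing problems appear in Section 2 only to identify the published pairs, their ordering and the early stopping tests.

(b) The original proof infers from the optimality of (TP) that a competing schedule has Level-I time at least $\alpha_0$. That optimality bounds only the larger of the two times, as the pair $(4,6)$ above shows. Choosing the sweep according to the smaller time makes this inference unnecessary.

(c) The proof of Theorem 2.1 uses no property of the transportation polytope. It applies to any two real functions $T_1,T_2$ that take finitely many values on a non-empty set. Since (2.1) bounds the two times separately, the same recorded schedules also contain a minimizer of $\Phi(T_1,T_2)$ for every symmetric function $\Phi$ that is nondecreasing in each argument.
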